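# LINEAR CONVERGENCE OF POTENTIAL REDUCTION WITH WEIGHT AT MOST n+m+1 FOR STRICTLY FEASIBLE CONVEX QUADRATIC PROGRAMMING, WITHOUT CENTERING OR STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liang, Ma and Qian (2001) proved that a potential-reduction algorithm drives the duality gap of a convex quadratic program to zero from any strictly feasible primal-dual point, for arbitrary centering parameters in $[0,\bar\sigma)$ with $\bar\sigma<1$. They gave no rate. For $n$ variables and $m$ inequality constraints, we prove that the convergence is linear if the weight $\gamma$ of the potential satisfies $n+m<\gamma\le n+m+1$ and Armijo's test uses the exact directional derivative. Larger weights are allowed under a condition on the line-search parameters. The centering parameters may be zero, strict complementarity is not assumed, and the bound on the asymptotic rate depends only on the dimension and the parameters. If the centering parameters are at most a constant times the gap to the power $\gamma-n-m$, the result also holds for the original test, and the iterates converge linearly to a maximally complementary solution. Examples show that the original test can otherwise be sublinear, and that $n+m+1$ is the largest weight that guarantees a uniform reduction on the level sets of the potential.

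**Key words:** potential-reduction interior-point algorithm, convex quadratic programming, linear convergence, affine scaling, degeneracy

## INTRODUCTION

The subject of this paper is the convex quadratic program

$$\min\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax\le b,\ x\ge0, \tag{1}$$

where $Q$ is a symmetric positive semidefinite $n\times n$ matrix and $A$ is an $m\times n$ matrix, $m\ge0$. We write $N=n+m$ and assume throughout that there is a strictly feasible primal-dual point.

Potential reduction began with Karmarkar (1984), and the primal-dual potential is due to Tanabe (1988) and Todd and Ye (1990). With weight $\gamma=N+\sqrt N$ and centering parameter $\sigma=N/\gamma$, Kojima et al. (1991b) obtained a constant reduction at each step, and hence $O(\sqrt N\log(1/\varepsilon))$ iterations for accuracy $\varepsilon$. Global convergence holds for much freer choices (Kojima et al., 1991a; Monteiro, 1994; Wang et al., 1996). In particular, Liang et al. (2001, Theorem 3) allow any $\gamma>N$ and any $\sigma_k\in[0,\bar\sigma)$, $\bar\sigma<1$. They prove that the iterates are bounded, that all accumulation points are solutions, and that the gap tends to zero.

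Less is known about rates when $\sigma_k$ may vanish. The polynomial bounds for $\sigma_k\equiv0$ are quadratic in $\log(1/\varepsilon)$, and they tie the stepsize or the weight to $\varepsilon$ (Monteiro et al., 1990; Mizuno and Nagasawa, 1993). The closest work to ours is that of Monteiro and Wright (1995) and, for linear programming, Tunçel (1995). They let centrality deteriorate slowly and obtain superlinear convergence, using the existence of a strictly complementary solution. A quadratic program need not have one. The fast methods for that case (Mizuno, 1996; Sturm, 1999) keep the iterates near the central path, as does the recent complexity analysis of Ma et al. (2026). To our knowledge, no linear rate has been proved for arbitrary centering without strict complementarity, even for $\sigma_k\equiv0$. Proposition 1 shows that such a rate cannot be obtained inside a fixed neighborhood of the central path.

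Put $\nu=\gamma-N$, and let $g_k$ be the gap at iteration $k$. We strengthen the theorem of Liang et al. as follows.

1. Under its original hypotheses, $\sum_kg_k^\nu$ has an explicit bound. If also $\sigma_k=O(g_k^\nu)$, the whole sequence of iterates converges (Theorem 2).
2. Let $\nu\le1$, or let the line-search parameters satisfy condition (13) below. Then the gap converges linearly for every centering sequence in $[0,\bar\sigma]$, provided Armijo's test uses the exact slope. If $\sigma_k=O(g_k^\nu)$, the original test suffices, and the iterates converge linearly to a maximally complementary solution (Theorem 3).

The main tool is Theorem 1, which bounds the uncentered Newton direction on the whole strictly feasible set in terms of the potential of weight $N+1$. The last section shows in what sense the restrictions are necessary. We do not improve the $O(\sqrt N\log(1/\varepsilon))$ worst-case bound of the methods that prescribe their centering.

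We write $\mathbf 1$ for the vector of ones, $\circ$ for the componentwise product and $\|\cdot\|$ for the Euclidean norm. Convergence is R-linear if the error is bounded by a decreasing geometric sequence. It is Q-linear if the ratio of successive errors is eventually at most a constant less than one.

## THE POTENTIAL-REDUCTION INTERIOR-POINT ALGORITHM

For $z=(x,y)\in R^N$ put $u=Qx+c+A^Ty$, $v=b-Ax$ and

$$s=(u,v)=Mz+(c,b),\qquad M=\begin{pmatrix}Q&A^T\\-A&0\end{pmatrix}.$$

For $d=(\Delta x,\Delta y)$ we have $d^TMd=\Delta x^TQ\Delta x\ge0$. A point $x$ solves (1) exactly when, for some $y$,

$$z\ge0,\qquad s\ge0,\qquad z^Ts=0. \tag{2}$$

Let $\Omega=\{z:z\ge0,\ s\ge0\}$ and $\Omega^0=\{z:z>0,\ s>0\}$, and let $\Omega^*$ be the solution set of (2). Our assumption is $\Omega^0\ne\emptyset$. It implies $\Omega^*\ne\emptyset$, by the theorem of Liang et al.

On $\Omega^0$ define

$$w=z\circ s,\qquad g=z^Ts,\qquad \omega_i=\frac{Nw_i}{g},\qquad \psi=-\sum_i\log\omega_i,\qquad \Phi=\sum_i\frac1{\omega_i}.$$

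The potential of weight $\gamma=N+\nu$, $\nu>0$, is

$$p=\gamma\log g-\sum_i\log w_i=\nu\log g+\psi+N\log N.$$

We also use

$$G=g^\nu e^\psi=N^{-N}e^p,\qquad \xi=(ge^\psi)^{1/2}.$$

Since $\sum_i\omega_i=N$, the arithmetic-geometric mean inequality bounds a product of $N-j$ of the $\omega_i$ by $e^j$. Hence

$$\psi\ge0,\qquad g^\nu\le G,\qquad \frac1{\omega_i}\le e^{\psi+1},\qquad \frac1{\omega_i\omega_j}\le e^{\psi+2}\quad(i\ne j). \tag{3}$$

The search direction with centering parameter $\sigma$ solves

$$s\circ d+z\circ Md=\sigma(g/N)\mathbf 1-w. \tag{4}$$

For any $d\in R^N$, we call $a_i=d_i/z_i$ and $a_i'=(Md)_i/s_i$ its *relative components*. System (4) says that $a_i+a_i'=\sigma/\omega_i-1$. Its solution is $d=d^a+\sigma d^c$. Here the *affine-scaling direction* $d^a$ has $a_i+a_i'=-1$, and $d^c$ has $a_i+a_i'=1/\omega_i$. Direct computation gives

$$w_i(z+\lambda d)=w_i(1+\lambda a_i)(1+\lambda a_i'),\qquad g(z+\lambda d)=(1-\lambda(1-\sigma))g+\lambda^2d^TMd, \tag{5}$$

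$$-\nabla p^Td=\nu(1-\sigma)+E,\qquad E=\sigma(\Phi-N)=\sigma\sum_i\frac{(1-\omega_i)^2}{\omega_i}\ge0. \tag{6}$$

We consider two forms of Armijo's test:

$$p(z+\lambda d)-p(z)\le-\alpha\lambda\nu(1-\sigma), \tag{A}$$

$$p(z+\lambda d)-p(z)\le-\alpha\lambda\big(\nu(1-\sigma)+E\big). \tag{A*}$$

**ALGORITHM PR**

1. Fix $\alpha,\rho\in(0,1)$, $\bar\sigma\in[0,1)$, $\beta>0$, one of the two tests, and $z^0\in\Omega^0$. Put $k=0$.
2. Choose any $\sigma_k\in[0,\bar\sigma]$ and compute $d^k$ from (4) at $z^k$.
3. Let $\lambda_k$ be the largest of $\beta,\beta\rho,\beta\rho^2,\dots$ for which $z^k+\lambda_kd^k\in\Omega^0$ and the test holds.
4. Put $z^{k+1}=z^k+\lambda_kd^k$, increase $k$ by one and return to Step 2.

With (A), this is the algorithm of Liang et al. Test (A\*) is the usual Armijo test with the exact slope, as in Wang et al. (1996). It implies (A), and the two coincide when $\sigma=0$. A subscript $k$ on $g,G,\xi$ and similar quantities denotes the value at iteration $k$.

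The first lemma records what we need from monotonicity. Part (i) is standard and shows that (4) has a unique solution.

**Lemma 1** Let $z\in\Omega^0$, let $d\in R^N$ have relative components $a_i,a_i'$, and put $r_i=a_i+a_i'$. Then:

(i) $\sum_i\omega_i(a_i^2+a_i'^2)\le\sum_i\omega_ir_i^2$, and $d^TMd\le\frac g{4N}\sum_i\omega_ir_i^2$.

(ii) The distance from $a_i$ to the segment with endpoints $0$ and $r_i$ is at most $\frac12\big(\sum_{j\ne i}\omega_jr_j^2/\omega_i\big)^{1/2}$.

**Proof** We have $\sum_j\omega_ja_ja_j'=Nd^TMd/g\ge0$ and $a_ja_j'\le r_j^2/4$, which gives (i). If the distance in (ii) is $t>0$, then $t^2\le a_i(a_i-r_i)=-a_ia_i'$. Therefore $\omega_it^2\le\sum_{j\ne i}\omega_ja_ja_j'\le\frac14\sum_{j\ne i}\omega_jr_j^2$. ∎

Let $H=\frac1N\sum_i(a_i^2+a_i'^2)$, formed from the relative components of $d^a$. Define the constants

$$\bar\nu=\min\{1,\nu(1-\bar\sigma)\},\qquad \bar\gamma=2+\frac{\gamma}{8N},\qquad \delta=\frac{\alpha(1-\alpha)\min\{\beta,\rho\}\,\bar\nu^2}{2N}.$$

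**Lemma 2** Under either test, an iteration from $z$ to $z^+=z+\lambda d$ satisfies

$$p(z)-p(z^+)\ge\alpha\bar\nu\lambda\ge\frac{\delta}{H+\bar\gamma(1+E/N)}. \tag{7}$$

Under (A\*), it also satisfies

$$p(z)-p(z^+)\ge\frac{\delta}{H+\bar\gamma}. \tag{8}$$

**Proof** Let $R^2$ be the sum of the squares of the $2N$ relative components of $d$. By Lemma 1(i), the corresponding sum for $d^c$ is at most $\Phi/\omega_{\min}$. By (6), $\sigma\Phi\le E+N$ and $\sigma/\omega_{\min}\le E+2$. Hence

$$R^2\le2NH+2(E+2)(E+N),\qquad \frac{d^TMd}g\le\frac{\sigma^2\Phi-2\sigma N+N}{4N}\le\frac{E+N}{4N}.$$

With $Z=NH+\bar\gamma(E+N)$, it follows that $R^2+\gamma d^TMd/g\le(E+2)Z$.

Let $0<t\le\hat\lambda:=(1-\alpha)\bar\nu/(2Z)$. Since $Z\ge E+2$, we have $tR\le1/2$, so $z+td\in\Omega^0$. In (5), use $\log(1+\tau)\le\tau$ for the gap and $-\log(1+\tau)\le-\tau+\tau^2$, $|\tau|\le1/2$, for the other factors. This gives

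$$p(z+td)-p(z)\le-t\big(\nu(1-\sigma)+E\big)+t^2(E+2)Z.$$

Moreover, $t(E+2)Z\le(1-\alpha)\bar\nu(1+E/2)\le(1-\alpha)(\nu(1-\sigma)+E)$. So $t$ passes both tests.

As $\hat\lambda\le1$, backtracking returns $\lambda\ge\min\{\beta,\rho\}\hat\lambda$, which proves (7). Under (A\*), the reduction is at least

$$\alpha\lambda(\bar\nu+E)\ge\alpha\bar\nu\lambda(1+E/N)\ge\frac{\delta(E+N)}Z\ge\frac\delta{H+\bar\gamma}.\qquad∎$$

Next we bound the length of $d^a$. We use the following result of Stewart (1989) and Todd (1990). For each subspace $\mathcal L$, the projections onto $\mathcal L$ that are orthogonal in an inner product given by a positive diagonal matrix have uniformly bounded Euclidean norms. Thus a vector $h$ that is orthogonal to $\mathcal L$ in such an inner product satisfies $\|h\|=O(\operatorname{dist}(h,\mathcal L))$, uniformly in the diagonal matrix. Estimates of this kind were applied to primal affine scaling by Tseng and Luo (1992) and Sun (1993).

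**Lemma 3** On each bounded subset of $\Omega^0$, $\|d^a\|=O(\sqrt g)$.

**Proof** Put $P=(x,v)$ and $Y=(u,y)$, so that $P\circ Y=w$. Their increments along $d^a=(\Delta x,\Delta y)$ are $\Delta P=(\Delta x,-A\Delta x)$ and $\Delta Y=(Q\Delta x+A^T\Delta y,\Delta y)$. With componentwise division, (4) gives

$$(Y/P)\circ\Delta P=-(Y+\Delta Y),\qquad (P/Y)\circ\Delta Y=-(P+\Delta P).$$

The vector $Y+\Delta Y$ is orthogonal to $\{(h,-Ah):Qh=0,\ c^Th=0\}$. The vector $P+\Delta P$ is orthogonal to $\{(A^Th,h):b^Th=0\}$. The quoted result therefore gives

$$\|\Delta P\|+\|\Delta Y\|=O\big(\|Q\Delta x\|+|c^T\Delta x|+|b^T\Delta y|\big).$$

By Lemma 1(i), $\Delta x^TQ\Delta x\le g/4$, so $\|Q\Delta x\|=O(\sqrt g)$. By the same lemma and the Cauchy-Schwarz inequality, both

$$Y^T\Delta P=x^TQ\Delta x+c^T\Delta x\quad\text{and}\quad P^T\Delta Y=x^TQ\Delta x+b^T\Delta y$$

have absolute value at most $g$. Since $x$ and $g$ are bounded, the claim follows. ∎

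A rate requires a bound on the relative components of $d^a$, and for this we need the structure of $\Omega^*$. For $z^*\in\Omega^*$ and $z\in\Omega$,

$$g(z)=(x-x^*)^TQ(x-x^*)+z^{*T}s+s^{*T}z,$$

and all three terms are nonnegative. So $\Omega^*$ is the polyhedron $\{z\in\Omega:Q(x-x^*)=0,\ z^{*T}s+s^{*T}z=0\}$.

Let $\mathcal B$ be the set of indices $i$ with $z_i>0$ at some solution, and $\mathcal N$ the set with $s_i>0$ at some solution. Let $\mathcal J$ contain the remaining indices. By averaging, we can fix a solution $z^*$ with $z^*_{\mathcal B}>0$ and $s^*_{\mathcal N}>0$. Such a solution is called *maximally complementary*. In particular $\mathcal B\cap\mathcal N=\emptyset$. Strict complementarity would mean $\mathcal J=\emptyset$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. Consequently, for $z\in\Omega$ with $g\le1$,

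$$s_{\mathcal B}=O(g),\qquad z_{\mathcal N}=O(g),\qquad \operatorname{dist}(z,\Omega^*)=O(\sqrt g). \tag{9}$$

The last estimate is a case of the error bound of Mangasarian and Shiau (1986).

Near the central path, $d^a_i/z_i$ is known to tend to $0$, $-1$ and $-1/2$ on $\mathcal B$, $\mathcal N$ and $\mathcal J$, respectively (Monteiro and Wright, 1994; Monteiro and Tsuchiya, 1996). The next theorem needs no centrality.

**Theorem 1** Let $I_i=\{0\}$ for $i\in\mathcal B$, $I_i=\{-1\}$ for $i\in\mathcal N$, and $I_i=[-1,0]$ for $i\in\mathcal J$. There is a constant $C$, depending only on $Q,A,b,c$, such that

$$\operatorname{dist}(d^a_i/z_i,\ I_i)\le C\xi(z)\qquad\text{for all } z\in\Omega^0\text{ and all } i.$$

In particular, $H\le(1+2C\xi)^2$.

**Proof** All constants in this proof depend only on the data. Let $a_i,a_i'$ be the relative components of $d^a$, and fix a small $\bar g\in(0,1]$. If $g\ge\bar g$, Lemma 1(i) and (3) give $a_i^2+a_i'^2\le Ne^{\psi+1}\le Ne\,\xi^2/\bar g$. This suffices, because $a_i'=-1-a_i$. So assume $g<\bar g$.

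*Step 1: a family of approximate directions.* Let $\bar z$ be the solution nearest to $z$, and put $h=z-\bar z$, so that $\|h\|=O(\sqrt g)$. Define the linear map $\Lambda d=((Md)_{\mathcal B},d_{\mathcal N})$. By (9),

$$\Lambda h=(s_{\mathcal B},z_{\mathcal N})=O(g),\qquad z_{\mathcal J}=h_{\mathcal J}=O(\sqrt g),\qquad s_{\mathcal J}=(Mh)_{\mathcal J}=O(\sqrt g).$$

Let $V$ be the span of $\Omega^*-\Omega^*$. Every $\chi\in V$ has $\Lambda\chi=0$ and $\chi_{\mathcal J}=(M\chi)_{\mathcal J}=0$. We consider directions

$$\tilde d=-\tfrac12(h+\varphi)+\chi,\qquad \Lambda\varphi=\Lambda h,\quad \|\varphi\|=O(g),\quad \chi\in V,\quad \|\chi\|=O(\sqrt g).$$

Start with $\chi=0$ and with $\varphi$ the least-norm solution of $\Lambda\varphi=\Lambda h$. Both may be adjusted in Step 2, within the stated bounds.

Let $\tilde a_i,\tilde a_i'$ be the relative components of $\tilde d$.

- For $i\in\mathcal B$, we have $\tilde a_i'=-1$ and $\tilde a_i=\tilde d_is_i/w_i$.
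- For $i\in\mathcal N$, we have $\tilde a_i=-1$ and $\tilde a_i'=(M\tilde d)_iz_i/w_i$.
- For $i\in\mathcal J$, we have $\tilde a_i=-\frac12-\varphi_is_i/(2w_i)$ and $\tilde a_i'=-\frac12-(M\varphi)_iz_i/(2w_i)$.

Each numerator over $w_i$ is $O(g^{3/2})$. Hence, on $\mathcal B$, $\mathcal N$ and $\mathcal J$ respectively,

$$(\tilde a_i,\tilde a_i')=(0,-1),\ \ (-1,0),\ \ (-\tfrac12,-\tfrac12),\quad\text{with error } O(\sqrt g/\omega_i). \tag{10}$$

*Step 2: the smallest product.* We choose $\varphi$ and $\chi$ so that, for every $i$,

$$\tilde a_i\ \text{ and }\ -1-\tilde a_i'\ \text{ are within } O(\xi)\text{ of } I_i. \tag{11}$$

Let $l$ be an index with $\omega_l=\omega_{\min}$. For $i\ne l$, (3) gives $\omega_i\ge(\omega_i\omega_l)^{1/2}\ge e^{-\psi/2-1}$. So (10) implies (11) for these indices, whatever admissible $\varphi,\chi$ we use. It remains to treat $l$.

Suppose $l\in\mathcal B$. If some vector of $V$ has a nonzero $l$-th component, take $\chi$ to be the multiple of one fixed such vector that makes $\tilde d_l=0$. Then $\|\chi\|=O(\sqrt g)$ and $\tilde a_l=0$. Otherwise $\bar z_l=z_l^*>0$. Then $z_l\ge z_l^*/2$ when $\bar g$ is small, and $\tilde a_l=O(\sqrt g)=O(\xi)$. The case $l\in\mathcal N$ is the same, with $(M\chi)_l$ and $s_l$ in place of $\chi_l$ and $z_l$.

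Suppose $l\in\mathcal J$ and $z_l\le s_l$. If some vector of $\ker\Lambda$ has a nonzero $l$-th component, add to $\varphi$ the multiple of one fixed such vector that makes $\varphi_l=0$. This multiple has norm $O(g)$, and now $\tilde a_l=-1/2$. Otherwise, $h-\varphi\in\ker\Lambda$ forces $\varphi_l=h_l=z_l$, so $\tilde a_l=-1$. In both cases $s_l\ge\sqrt{w_l}$, and therefore

$$|\tilde a_l'+\tfrac12|=O(g/\sqrt{w_l})=O\big(\sqrt{g/\omega_l}\big)=O(\xi).$$

If $l\in\mathcal J$ and $s_l<z_l$, argue in the same way with $(M\varphi)_l$ in place of $\varphi_l$.

Only finitely many fixed vectors occur, so the constants are uniform. This proves (11).

*Step 3: the correction.* Apply Lemma 1(ii) to $d^a-\tilde d$. By (10), its sums of relative components are $r_j=-1-\tilde a_j-\tilde a_j'=O(\sqrt g/\omega_j)$. By (3),

$$\sum_{j\ne i}\frac{\omega_jr_j^2}{\omega_i}=O\Big(\sum_{j\ne i}\frac g{\omega_i\omega_j}\Big)=O(\xi^2).$$

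Thus $a_i$ is within $O(\xi)$ of the segment with endpoints $\tilde a_i$ and $\tilde a_i+r_i=-1-\tilde a_i'$. Since $I_i$ is convex, (11) gives the first assertion. It follows that $|a_i|+|a_i'|\le1+2C\xi$, which bounds $H$. ∎

## CONVERGENCE

Some statements below use the condition

$$\sigma_k=O(g_k^\nu), \tag{12}$$

which includes $\sigma_k\equiv0$. By (3), it implies $E_k\le\sigma_k\Phi_k=O(G_k)$. Rapidly decreasing centering parameters were also used by Tapia et al. (1995) to obtain convergence of the iterates in linear programming.

The first result places no restriction on the parameters.

**Theorem 2** Let $\{z^k\}$ be generated by Algorithm PR, with any $\gamma>N$ and either test.

(i) $\sum_{k\ge0}g_k^\nu\le6(1+\bar\gamma)G_0/\delta$. The sequence is bounded, and its accumulation points lie in $\Omega^*$.

(ii) If (12) holds, then $\sum_k\|z^{k+1}-z^k\|<\infty$, so $z^k$ converges to a point of $\Omega^*$.

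(iii) If $\nu>1$ and (A\*) is used, then $\sum_kg_k^{\nu-1}<\infty$.

**Proof** We use the following observation. If $p$ falls by at least $D\in[0,1]$, then $G$ falls by at least $GD/2$.

(i) By Lemma 1(i) and (3), both $H$ and $1+E/N$ are at most $e^{\psi+1}$. So (7) gives

$$G_k-G_{k+1}\ge\frac{\delta G_ke^{-\psi_k}}{2e(1+\bar\gamma)}\ge\frac{\delta g_k^\nu}{6(1+\bar\gamma)}.$$

Summation proves the bound, and hence $g_k\to0$. From $(z^k-z^0)^T(s^k-s^0)\ge0$ we get $(s^0)^Tz^k\le g_k+g_0$. Thus $\{z^k\}$ is bounded, and its accumulation points satisfy (2).

(ii) By Lemma 1(i), the relative components of $d^c$ have absolute value at most $(\Phi/\omega_{\min})^{1/2}\le\Phi$. Together with Lemma 3, this gives

$$\|d^k\|=O(\sqrt{g_k}+\sigma_k\Phi_k)=O\big(G_k^{1/(2\nu)}+G_k\big).$$

We have $G_{k+1}\le G_ke^{-\alpha\bar\nu\lambda_k}$ and $\lambda_k\le\beta$. For each fixed $\vartheta>0$, it follows that $\lambda_kG_k^\vartheta=O(G_k^\vartheta-G_{k+1}^\vartheta)$. Therefore $\sum_k\lambda_k\|d^k\|<\infty$.

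(iii) By (8) and Theorem 1, $p$ falls by at least $K/\max\{1,\xi_k^2\}$, for some constant $K\in(0,1]$. If $\xi_k\ge1$, then $G_k-G_{k+1}\ge KG_k/(2\xi_k^2)=Kg_k^{\nu-1}/2$, so these iterations contribute a finite sum. If $\xi_k<1$, then $G_{k+1}\le e^{-K}G_k$. Along these iterations, $g_k^{\nu-1}\le G_k^{(\nu-1)/\nu}$ is dominated by a geometric sequence. ∎

The main result requires

$$\nu\le1,\qquad\text{or}\qquad \nu>1,\quad \beta<1,\quad (\nu-1)\,|\log(1-\beta)|<\alpha\beta\nu. \tag{13}$$

The first alternative leaves $\alpha,\beta,\rho$ free. For any given $\nu>1$, the second holds when $\beta$ is small and $\alpha$ is close to one.

**Theorem 3** Assume (13), and run Algorithm PR in one of the following ways:

(a) with test (A\*) and arbitrary $\sigma_k\in[0,\bar\sigma]$;

(b) with either test and with $\sigma_k$ satisfying (12).

Then

$$g_k=O(e^{-\kappa k}),\qquad \operatorname{dist}(z^k,\Omega^*)=O(e^{-\kappa k/2}),\qquad \kappa=\frac{\delta}{\nu(\bar\gamma+2)}.$$

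The implied constants may depend on the data, the starting point and the constant in (12), but $\kappa$ does not. For $\nu\le1$,

$$\kappa\ge\alpha(1-\alpha)\min\{\beta,\rho\}(1-\bar\sigma)^2\,\frac{\nu}{9N}.$$

In case (a) with $\nu\le1$, the reduction of $p$ per iteration is bounded away from zero on each level set $\{z\in\Omega^0:p(z)\le\bar p\}$.

In case (b), $g_k$ converges Q-linearly, and $z^k$ converges R-linearly to a maximally complementary solution.

**Proof** We first show that, for some $\vartheta>0$,

$$\xi_k^2=O(G_k^\vartheta). \tag{14}$$

If $\nu\le1$, then $\xi^2=ge^\psi\le ge^{\psi/\nu}=G^{1/\nu}$ on all of $\Omega^0$. With (8) and Theorem 1, this also proves the assertion about level sets.

Under the second alternative of (13), define $\vartheta\in(0,1)$ by $1-\vartheta=(\nu-1)|\log(1-\beta)|/(\alpha\beta\nu)$. Put $\eta_k=\lambda_k(1-\sigma_k)\le\beta$. By (5), $g_{k+1}\ge(1-\eta_k)g_k$. Either test gives $\log(G_k/G_{k+1})\ge\alpha\nu\eta_k$. By convexity of $-\log(1-\eta)$,

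$$(\nu-1)\log\frac{g_k}{g_{k+1}}\le(\nu-1)\frac{|\log(1-\beta)|}{\beta}\,\eta_k\le(1-\vartheta)\log\frac{G_k}{G_{k+1}}.$$

Since $\xi^2=Gg^{1-\nu}$, summation yields $\xi_k^2\le\xi_0^2(G_k/G_0)^\vartheta$. This proves (14).

Now $G_k\le G_0$, so $H_k$ is bounded by (14) and Theorem 1. In case (b), $E_k=O(G_k)$ is bounded as well. Apply (8) in case (a) and (7) in case (b). Every iteration reduces $p$ by at least a fixed positive amount, so $G_k$ and $\xi_k$ tend to zero geometrically.

It follows that $\limsup H_k\le1$, and that $E_k\to0$ in case (b). The same inequalities now give a reduction of at least $\delta/(\bar\gamma+2)$ for all large $k$. Hence $g_k\le G_k^{1/\nu}=O(e^{-\kappa k})$, and (9) bounds the distance to $\Omega^*$. For $\nu\le1$ we have $\bar\nu=\nu(1-\bar\sigma)$ and $\bar\gamma\le9/4$, which gives the lower bound on $\kappa$.

It remains to prove the assertions for case (b). For $i\in\mathcal B$, Theorem 1 and the bound on $d^c$ used in Theorem 2(ii) give

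$$|z_i^{k+1}/z_i^k-1|\le\beta(C\xi_k+\sigma_k\Phi_k).$$

The right side tends to zero geometrically, and all the ratios are positive. So $z_i^k$ converges R-linearly to a positive limit. The same argument applies to $s_i^k$ for $i\in\mathcal N$. For $i\notin\mathcal B$, we have $z_i^k\le\operatorname{dist}(z^k,\Omega^*)$. Thus $z^k$ converges R-linearly to a maximally complementary solution.

Finally, (7) shows that $\lambda_k\ge\underline\lambda$ for some $\underline\lambda>0$. For large $k$ we have $\sigma_k\Phi_k\le1/2$, so the relative components of $d^k$ satisfy $a_i+a_i'\le-1/2$. The two positive factors in (5) then have mean at most $1-\underline\lambda/4$. Hence $g_{k+1}\le(1-\underline\lambda/4)^2g_k$. ∎

## EXAMPLES

The first example shows that a linear rate can require leaving every fixed neighborhood of the central path. It also shows that the order $\nu/N$ of $\kappa$ is optimal for $\nu\le1$.

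**Proposition 1** Let $m=0$, $N=n\ge2$ and $f=\frac12x_1^2+x_2+\dots+x_n$. Take $\sigma_k\equiv0$ and any positive stepsizes that keep $z^k$ in $\Omega^0$.

(i) If $\inf_{i,k}\omega_i(z^k)>0$, then $g_{k+1}/g_k\to1$.

(ii) If $p(z^k)$ is nonincreasing, then $\liminf g_k^{1/k}\ge e^{-20\nu/(N-1)}$.

**Proof** A step multiplies $w_1$ by $(1-\lambda/2)^2$ and every other $w_i$ by $1-\lambda$. So $\lambda<1$, and $\log(w_1/w_i)$ grows by at least $\log(1+\lambda^2/4)\ge\lambda^2/5$ for $i\ge2$. In (i), this forces $\lambda_k\to0$, which gives the claim.

For (ii), put $S_k=\sum_{j<k}\lambda_j$. Then $g_k\ge w_1^k\ge w_1^0e^{-2S_k}$. Also $p\ge\nu\log w_1+\sum_{i\ge2}\log(w_1/w_i)$. With the Cauchy-Schwarz inequality, we obtain

$$(N-1)S_k^2/(5k)\le2\nu S_k+O(1).$$

Hence $\limsup S_k/k\le10\nu/(N-1)$. ∎

The second example shows that uniform reduction on level sets fails for every $\gamma>N+1$.

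**Proposition 2** Let $m=0$, $N=n=4$, $\nu>1$ and

$$f=x_1+\tfrac12x_2^2+\tfrac12x_3^2+\tfrac12(x_1+x_2-x_3+x_4)^2.$$

Every level set $\{p\le\bar p\}$ contains starting points with arbitrarily small $g_0$ and the following property. Take $\sigma_k\equiv0$ and any positive feasible stepsizes that do not increase $p$. Then, for at least $Kg_0^{-(\nu-1)/2}$ iterations, $g_k\ge g_0/4$ and each iteration reduces $p$ by only $O(g_0^{\nu-1})$. Here $K>0$ and the implied constant depend only on $\nu$ and $\bar p$.

**Proof** With $t=x_1+x_2-x_3+x_4$, we have $s=(1+t,\ x_2+t,\ x_3-t,\ t)$. For small $\epsilon$ and large $L$, take

$$x^0=(\epsilon^2,\ \epsilon,\ \epsilon+\epsilon^2,\ \epsilon^2/L),\qquad t^0=\epsilon^2/L.$$

Then $g_0=\Theta(\epsilon^2)$ and $e^{\psi_0}=\Theta(L^2/\epsilon^2)$, so $G_0=\Theta(\epsilon^{2\nu-2}L^2)$. Let $L$ be a small constant multiple of $\epsilon^{1-\nu}$, chosen so that $p(x^0)\le\bar p$. Then $L=\Theta(g_0^{-(\nu-1)/2})\to\infty$ as $\epsilon\to0$.

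Let $\mathcal R$ be the set of points at which all eight components of $x$ and $s$ are within a factor two of their initial values. On $\mathcal R$ we have $g\ge g_0/4$.

For $x\in\mathcal R$, let hats denote values at $\hat x=x+2d^a$. System (4) becomes $s\circ\hat x+x\circ\hat s=0$, that is,

$$\frac{\hat x_1}{x_1}=-\frac{1+\hat t}{s_1},\qquad \frac{\hat x_2}{x_2}=-\frac{\hat t}{x_2+s_2},\qquad \frac{\hat x_3}{x_3}=\frac{\hat t}{x_3+s_3},\qquad \frac{\hat x_4}{x_4}=-\frac{\hat t}{s_4}.$$

Substitution into the definition of $\hat t$ gives

$$\hat t\,\Big(1+\frac{x_1}{s_1}+\frac{x_2}{x_2+s_2}+\frac{x_3}{x_3+s_3}+\frac{x_4}{s_4}\Big)=-\frac{x_1}{s_1}.$$

So $-\hat t=\Theta(\epsilon^2)$ on $\mathcal R$. Since $\hat x_i/x_i=1+2a_i$, we get $a_1,a_2,a_3=O(1)$, while $a_4$ is positive and of order $L$.

Feasibility forces $\lambda=O(1/L)$. By (5), no $w_i$ increases, $w_4$ is multiplied by at most $1-\lambda^2a_4^2$, and $g$ is multiplied by at least $1-\lambda$. Therefore

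$$p(x+\lambda d^a)-p(x)\ge-2\gamma\lambda+\lambda^2a_4^2.$$

A step that does not increase $p$ thus has $\lambda=O(L^{-2})$ and reduces $p$ by $O(L^{-2})$. It changes each component of $x$ and $s$ by a factor $1+O(1/L)$. Leaving $\mathcal R$ takes at least a constant times $L$ such steps. ∎

In this example $a_4=\Theta(\xi)$, so the order of the bound in Theorem 1 is attained.

The last example shows that (A\*) cannot be replaced by (A) in Theorem 3(a), and that (12) cannot be dropped from Theorem 2(ii).

**Proposition 3** Consider $\min\frac12x_1^2$ subject to $x_2\le1$ and $x_1,x_2\ge0$. Let $\nu>0$ and $\alpha,\rho,\bar\sigma\in(0,1)$ be arbitrary, and suppose that $1$ is among the trial steps $\beta\rho^j$. There are $z^0\in\Omega^0$, $\sigma_k\in(0,\bar\sigma)$ and $K>0$ for which Algorithm PR with test (A) gives $g_k\ge g_0e^{-K\sqrt k}$ for all $k$, and $z^k$ does not converge.

**Proof** Here $w=(x_1^2,\ x_2y,\ (1-x_2)y)$. Put $t=y/x_1^2$ and $\theta=1-2x_2$. Then $g=x_1^2(1+t)$ and

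$$e^\psi=\tfrac4{27}\Psi,\qquad \Psi=\frac{(1+t)^3}{t^2(1-\theta^2)}.$$

For a step $\lambda$ with centering parameter $\sigma$, put $r=2\lambda\sigma(1+t)/(3t)$. Solving (4) gives

$$x_1^+=(1-\lambda/2+rt/4)x_1,\qquad y^+=(1-\lambda+r)y,\qquad \theta^+=(1-r)\theta.$$

We prescribe $\lambda$ and $r$, which determines $\sigma$, and then check that backtracking selects this $\lambda$.

Fix a sufficiently small $\eta>0$, and then a sufficiently large $\Psi_0$. Start with $t=\eta$ and $\Psi=\Psi_0$. Two kinds of steps maintain

$$t\le5\eta,\qquad 1-\theta^2\le\eta,\qquad \Psi\ge\Psi_0.$$

*Short step, used when $t<\eta$.* Let $\lambda$ be the smallest trial step that is at least $5t/\bar\sigma$, so $\lambda=O(t)$. For small $\eta$ we have $1+1/|\theta|<\min\{3,2/\rho\}$. Every $r\in[2,1+1/|\theta|)$ then gives $\sigma<\bar\sigma$ and $2t\le t^+\le5t$.

The function $(1+t)^3/t^2$ decreases on $(0,2)$, so $\Psi^+<\Psi$ at $r=2$. At the other end of the interval, $\Psi^+\to\infty$. Choose $r$ with $\Psi^+=\Psi$. Then $1-\theta^2$ decreases and $\theta$ changes sign.

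Since $|\Delta x_1|\le x_1/2$, (5) gives

$$p^+-p=\nu\log(g^+/g)\le-\nu\lambda(1-\sigma)+\nu\lambda^2/4.$$

So (A) holds for small $\eta$. Any larger trial step has $r\ge2/\rho$, hence $|\theta^+|>1$, and is infeasible.

*Full step, used when $\eta\le t\le5\eta$.* Let $\lambda=1$ and $0<r\le r_1:=2(\eta^2\Psi)^{-1/3}$, which is small when $\Psi_0$ is large. Then $r\eta\le t^+\le20r\eta$ and $1-(\theta^+)^2\ge r$, so $\Psi^+\le8/(\eta^2r^3)$. Thus $\Psi^+\le\Psi$ at $r=r_1$, while $\Psi^+\to\infty$ as $r\to0$. Choose $r$ with $\Psi^+=e^{\nu/10}\Psi$.

For large $\Psi_0$ we have $\sigma<\bar\sigma$, $r<1-\rho$, $t^+<\eta$, $0.2\le g^+/g\le0.3$, and

$$1-(\theta^+)^2\le8/(\eta^2\Psi)+2r\le\eta.$$

Hence $p^+-p\le\nu(\log0.3+0.1)<-\nu$, and (A) holds. A trial step $\lambda\ge1/\rho$ with the same $\sigma$ gives $y^+=(1-\lambda+\lambda r)y<0$, and is infeasible.

*Counting the steps.* After the $j$-th full step, $t\le20\eta r_1\le\eta e^{-(j-1)\nu/30}$. At least $(j-1)\nu/(30\log5)$ short steps follow before the next full step. So the first $k$ iterations contain $O(\sqrt k)$ full steps.

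During a run of short steps, $t$ at least doubles each time. The stepsizes of the run therefore sum to $O(\eta)$, and the run divides $g$ by at most two. A full step divides $g$ by at most five. This gives $g_k\ge g_0e^{-K\sqrt k}$. Finally, $\theta$ changes sign infinitely often while $\theta^2\ge1-\eta$, so $z^k$ does not converge. ∎

We close with three comments.

1. With test (A\*), the reduction of $p$ is bounded away from zero on every level set, for all strictly feasible problems (1) and all $\sigma\in[0,\bar\sigma]$, if and only if $\nu\le1$.
2. Under the unchanged hypotheses of Liang et al., Theorem 2(i) holds, but linear convergence and convergence of the iterates can both fail.
3. Proposition 2 varies the starting point. We do not know whether each individual run with (A\*) converges linearly when (13) fails. This includes the values $\nu=10$, $\alpha=1/2$, $\beta=2$ used in the experiments of Liang et al., to which Theorem 2 applies but Theorem 3 does not.
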